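\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DP}{\textsc{DP}}

\title{A simple FPTAS for rescheduling after a machine disruption\\ to minimize the total weighted completion time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with positive integer processing times and weights have been sequenced on one machine to minimize their total weighted completion time, and the machine then turns out to be unavailable during one time interval.
They must be rescheduled, without preemption, so that no completion time moves by more than $k$.
The objective is the total weighted completion time plus a non-negative multiple of the largest move.
Luo, Luo, Goebel and Lin proved that this problem has a fully polynomial time approximation scheme (FPTAS).
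We give a short, self-contained proof of their theorem.
Once a bound on the moves is fixed, adding the cost of the original schedule to the total weighted completion time turns the problem into a knapsack problem whose item costs are positive and non-decreasing in the load.
The textbook trimming of a single list then suffices.
The scheme takes $O(n^2/\epsilon^2)$ arithmetic operations, up to two logarithmic factors in the input numbers.
Without trimming, the same recurrence is a pseudo-polynomial time exact algorithm.
\end{abstract}

\section{Introduction}
A production plan is often announced before it is carried out, and customers and suppliers come to rely on its dates.
If a machine then has to be stopped for a while, a revised plan is judged both by its own cost and by how far it departs from the announced one.

This paper concerns the model of Luo, Luo, Goebel and Lin~\cite{LLGL17,LLGL18}.
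There is one machine and one stoppage, the cost is the total weighted completion time, and the departure is the largest change in a completion time.
Their main theorem is that the problem admits an FPTAS.
Our purpose is to prove that theorem by a simpler argument.

\subsection{Problem description and definitions}
There are $n$ jobs $1,\ldots,n$.
Job $j$ has a positive integer processing time $p_j$ and a positive integer weight $w_j$.
The jobs are numbered in \emph{weighted shortest processing time} (WSPT) order, $p_1/w_1\le\cdots\le p_n/w_n$.
The \emph{original schedule} $\pi^*$ runs them in this order from time $0$ without idling, so it completes job $j$ at time $P_j=p_1+\cdots+p_j$.

The disruption is given by integers $0\le T_1<T_2$.
A \emph{schedule} $\sigma$ runs the jobs one at a time, without preemption, from non-negative real starting times.
Each job must be either \emph{early}, that is, completed by $T_1$, or \emph{late}, that is, started at or after $T_2$.
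Writing $C_j$ for the completion time of job $j$ in $\sigma$, we put
\[
Z(\sigma)=\sum_{j=1}^n w_jC_j,\qquad \Delta_{\max}(\sigma)=\max_{1\le j\le n}|C_j-P_j|.
\]
The latter is the \emph{maximum time deviation}.
The input also contains an integer $k\ge0$ and a rational $\mu\ge0$.
A schedule is \emph{feasible} if $\Delta_{\max}(\sigma)\le k$, and we seek a feasible schedule minimizing $\mu\Delta_{\max}(\sigma)+Z(\sigma)$.
In three-field notation the problem is
\[
\textstyle(1,h_1\mid\Delta_{\max}\le k\mid\mu\Delta_{\max}+\sum_j w_jC_j).
\]
We call it the \emph{rescheduling problem} and denote its optimal value by $\OPT$.
Let $P=P_n$, $W=\sum_jw_j$ and $w_{\max}=\max_jw_j$.
Running times count arithmetic operations and comparisons, always on numbers of polynomial length.

\subsection{Related research}
Hall and Potts studied single machine rescheduling under a limit on the deviation, first for new orders~\cite{HP04} and then for delayed jobs~\cite{HP10}.
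Lendl, Pferschy and Rener~\cite{LPR24} gave an FPTAS for new orders with the total weighted completion time objective.
Liu and Ro~\cite{LR14} treated the disruption considered here, for the makespan and the maximum lateness.

If $\mu=0$ and $k$ is large, only the unavailable interval remains.
This special case is NP-hard~\cite{Lee96}, and FPTASes for it are due to Kellerer and Strusevich~\cite{KS10} and to Kacem and Mahjoub~\cite{KM09}.
Its objective is a quadratic function of Boolean variables, closely related to the \emph{half-product} of Badics and Boros~\cite{BB98}.
Erel and Ghosh~\cite{EG08} approximated half-products with an additive constant.
Kellerer and Strusevich~\cite{KS13} gave fast schemes for positive convex half-products, also under a knapsack constraint.

The closest work is that of Luo {\it et al.}
For the rescheduling problem they obtained an exact algorithm with running time $O(n^3T_1w_{\max}(T_2+P))$ \cite[Theorem~5]{LLGL17} and an FPTAS with running time
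\begin{equation}\label{eq:old}
O\!\left(\frac{n^5}{\epsilon^4}\,\log T_1\,\log(T_2+P)\,\log(w_{\max}P+WT_2)\,\log k\right)
\end{equation}
\cite[Theorem~10]{LLGL17}.
Their proof describes the idle time of an optimal schedule in a seven-part lemma and guesses the first late job.
It then runs a recurrence with a separate case for inserting idle time, and rounds the states on a three-dimensional grid.
These theorem numbers and comparisons refer to the arXiv version~\cite{LLGL17}; we have not consulted the full text of the journal version~\cite{LLGL18}.

\subsection{Our contributions and organization}
We prove that the rescheduling problem has an FPTAS with running time
\begin{equation}\label{eq:new}
O\!\left(\frac{n^2}{\epsilon^2}\,\log(k+2)\,\log B\right),\qquad\mbox{where } B=W(T_2+3P).
\end{equation}
Since $W\le nw_{\max}$ and $n\le P$, we have $B\le3(w_{\max}P+WT_2)^2$.
Hence \eqref{eq:new} is within \eqref{eq:old}, with logarithms read as at least $1$, and the theorem of Luo {\it et al.}\ follows in full.
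We also obtain an exact algorithm with running time $O(n(T_1+1)(T_2+P))$.

Two observations shorten the proof.
First, once the set of early jobs and a bound on the deviation are given, every completion time has a closed form.
There is then no need to locate idle time or to guess a job.
Second, a heavier early load delays the remaining early jobs but advances the remaining late ones, which is the obstacle to comparing partial schedules by their load.
Adding the constant $Z(\pi^*)$ to the cost removes the second effect, and at most doubles the cost.

The other ingredients are known.
That both sides of the disruption may be put in WSPT order, and the geometric search over the deviation bound, are taken from~\cite{LLGL17}.
List trimming goes back to Ibarra and Kim~\cite{IK75}; we use it as in the subset-sum scheme of~\cite{CLRS}, and Woeginger~\cite{Woe00} gives a general theory.
The idea of writing a quadratic scheduling cost with non-negative terms, so that a knapsack-type recurrence can be rounded, comes from the work on half-products, in particular~\cite{KS13}.
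We prove everything we need except Smith's rule, which is stated in~\eqref{eq:smith}.

Section~2 establishes the two observations.
Section~3 gives the recurrence and the exact algorithm, Section~4 derives the FPTAS, and Section~5 concludes.

\section{Preliminaries}

\subsection{Problem setting}
Let $P_0=0$, $W_j=w_j+\cdots+w_n$ and $Z_0=Z(\pi^*)=\sum_jw_jP_j$.
By Smith's rule~\cite{Smi56}, the WSPT order minimizes the total weighted completion time on a machine that is always available.
Thus
\begin{equation}\label{eq:smith}
Z(\sigma)\ge Z_0\quad\mbox{for every schedule }\sigma.
\end{equation}

For a set $E$ of jobs, meant to be the early ones, define the \emph{loads}
\[
x_j=x_j(E)=\sum_{i\in E,\ i\le j}p_i,\qquad j=0,1,\ldots,n.
\]
For a real $D\ge0$, call $E$ \emph{$D$-admissible} if
\begin{equation}\label{eq:adm}
\max\{x_j,P_j-D\}\le T_1\ \mbox{ for all } j\in E,\qquad
T_2-P_{j-1}\le D\ \mbox{ for all } j\notin E.
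\end{equation}
Let $\sigma(E,D)$ assign the completion times
\begin{equation}\label{eq:C}
C_j=\begin{cases}
\max\{x_j,P_j-D\},& j\in E,\\
T_2+P_j-x_j,& j\notin E,
\end{cases}
\end{equation}
and let $Z(E,D)=\sum_jw_jC_j$ for these times.
It is immediate from \eqref{eq:adm} and \eqref{eq:C} that \emph{increasing $D$ preserves admissibility and does not increase $Z(E,D)$}.
We refer to this as \emph{monotonicity in $D$}.

\subsection{Structure of the optimal schedules}

\begin{lemma}\label{lem:form}
{\rm(a)} If $E$ is $D$-admissible, then $\sigma(E,D)$ is a schedule with $\Delta_{\max}\le D$.

{\rm(b)} For every feasible schedule $\sigma$ there are an integer $D\in[0,k]$ and a $D$-admissible set $E$ such that $\mu D+Z(E,D)\le\mu\Delta_{\max}(\sigma)+Z(\sigma)$.
\end{lemma}

\begin{proof}
(a) For $i<j$ in $E$, both $x_j-x_i$ and $P_j-P_i$ are at least $p_j$, so $C_j\ge C_i+p_j$.
For $j\in E$ we also have $p_j\le C_j\le T_1$ and $P_j-D\le C_j\le P_j$.
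Hence the jobs of $E$ are early, do not overlap, and deviate by at most $D$.

The other jobs run back to back from $T_2$, in index order.
Let $a$ be the first of them, if there is any.
Each such job $j$ has $P_{a-1}\le x_j\le T_1$, so $C_j-P_j=T_2-x_j$ lies between $0$ and $T_2-P_{a-1}\le D$.

(b) Let $E$ be the set of early jobs of $\sigma$, and let $\Delta=\Delta_{\max}(\sigma)$.
A job $h$ deviates by at most $\Delta$ exactly when it runs inside its \emph{window} $[P_{h-1}-\Delta,\,P_h+\Delta]$.

Suppose that a job $j$ is directly followed, on the same side of the disruption, by a job $i<j$.
Let $s$ be the start of $j$ and $c$ the completion time of $i$.
Then
\[
P_{i-1}-\Delta\le P_{j-1}-\Delta\le s\quad\mbox{and}\quad c\le P_i+\Delta\le P_j+\Delta,
\]
so both windows contain $[s,c]$.
Run $i$ and then $j$ back to back from time $s$ instead.
Both jobs stay inside $[s,c]$, and $Z$ changes by at most $w_jp_i-w_ip_j\le0$.
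Each such swap removes an inversion, so we reach a schedule in which both sides are in index order.
Its completion times $C'_j$ satisfy
\[
\max\{x_j,P_j-\Delta\}\le C'_j\le T_1\quad(j\in E),\qquad
T_2+P_j-x_j\le C'_j\le P_j+\Delta\quad(j\notin E).
\]
Since $x_j\le P_{j-1}$ for $j\notin E$, these inequalities show that $E$ is $\Delta$-admissible and that $Z(E,\Delta)\le Z(\sigma)$.

Finally, the times in the input are integers.
So $E$ is also $\lfloor\Delta\rfloor$-admissible, and $\mu D+Z(E,D)$ is an affine function of $D$ on $[\lfloor\Delta\rfloor,\lceil\Delta\rceil]\subseteq[0,k]$.
Take for $D$ the better endpoint.
\end{proof}

By Lemma~\ref{lem:form},
\begin{equation}\label{eq:opt}
\OPT=\min\{\mu D+Z(E,D)\ :\ D\in\{0,1,\ldots,k\},\ E\mbox{ is $D$-admissible}\},
\end{equation}
and the instance is infeasible exactly when there is no such pair $(E,D)$.

\subsection{A monotone form of the cost}
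Fix $D$, and define the charges
\[
\alpha_j(x)=w_j\bigl(x+\max\{x,P_j-D\}\bigr),\qquad
\beta_j=w_j(T_2+P_j)+p_jW_j .
\]
The early charge $\alpha_j(x)$ is positive and increasing for $x>0$.
The late charge $\beta_j$ is positive and does not depend on the load.

\begin{lemma}\label{lem:shift}
For every set $E$ of jobs,
\[
G(E):=\sum_{j\in E}\alpha_j(x_j)+\sum_{j\notin E}\beta_j\ =\ Z(E,D)+Z_0 .
\]
\end{lemma}

\begin{proof}
Multiply $P_j=x_j+\sum_{i\notin E,\,i\le j}p_i$ by $w_j$ and sum over $j$.
This gives $Z_0=\sum_jw_jx_j+\sum_{i\notin E}p_iW_i$, and so
\[
Z(E,D)+Z_0=\sum_{j=1}^nw_j(C_j+x_j)+\sum_{j\notin E}p_jW_j .
\]
By \eqref{eq:C}, the term $w_j(C_j+x_j)$ equals $\alpha_j(x_j)$ if $j\in E$, and equals $w_j(T_2+P_j)$ otherwise.
\end{proof}

\section{A dynamic programming exact algorithm}
The procedure $\DP(D,\delta)$ takes an integer $D\ge0$ and a trimming factor $\delta\ge1$.
After deciding the jobs $1,\ldots,j$ it holds a list $\mathcal L_j$ of pairs $(x,g)$, where $x$ is the load and $g$ is the sum of the charges so far.
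Each pair has a pointer to the pair that generated it, so its set of early jobs can be recovered.

\medskip
\noindent{\bf Step 1.}
Let $\mathcal L_0$ consist of the pair $(0,0)$.

\medskip
\noindent{\bf Step 2.}
For $j=1,\ldots,n$, generate from each $(x,g)\in\mathcal L_{j-1}$ the pairs
\[
\begin{array}{lll}
(x+p_j,\ g+\alpha_j(x+p_j)) & \mbox{if } \max\{x+p_j,P_j-D\}\le T_1 & \mbox{(job $j$ is early)},\\[2pt]
(x,\ g+\beta_j) & \mbox{if } T_2-P_{j-1}\le D & \mbox{(job $j$ is late)}.
\end{array}
\]
Scan the generated pairs in increasing lexicographic order.
Keep the first one.
Keep a later pair $(x,g)$ exactly when $\delta g<g'$, where $(x',g')$ is the pair most recently kept.
The kept pairs form $\mathcal L_j$.

\medskip
\noindent{\bf Step 3.}
If $\mathcal L_n$ is empty, return nothing.
Otherwise return the set of early jobs of its pair with the smallest $g$.

\begin{lemma}\label{lem:dp}
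{\rm(a)} Any set returned by $\DP(D,\delta)$ is $D$-admissible.
If $E^*$ is $D$-admissible, then a set $E$ is returned, and $G(E)\le\delta^nG(E^*)$.

{\rm(b)} The running time is $O(n(T_1+1))$.
If $\delta>1$, it is also $O(n(1+\log_\delta B))$.
\end{lemma}

\begin{proof}
(a) The tests in Step~2 are the conditions \eqref{eq:adm}.
So every pair of $\mathcal L_n$ equals $(x_n(E),G(E))$ for its own set $E$, and this set is $D$-admissible.

Let $x_j^*=x_j(E^*)$, and let $g_j^*$ be the total charge of the jobs $1,\ldots,j$ under $E^*$.
We show by induction that $\mathcal L_j$ contains a pair $(x,g)$ with
\[
x\le x_j^*\quad\mbox{and}\quad g\le\delta^jg_j^* .
\]
This is clear for $j=0$.
Take such a pair for $j-1$, and treat job $j$ as $E^*$ does.
Because $x\le x_{j-1}^*$, the test is passed, the new load is at most $x_j^*$, and the charge is at most $g_j^*-g_{j-1}^*$.
The generated pair therefore has second entry at most
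\[
\delta^{j-1}g_{j-1}^*+(g_j^*-g_{j-1}^*)\le\delta^{j-1}g_j^* .
\]
If the scan discards it, the pair most recently kept has no larger load and a second entry at most $\delta$ times as large.
This completes the induction, and $j=n$ gives the claim.

(b) Along a list, $g$ drops by a factor of more than $\delta$ from each pair to the next.
By the lexicographic order, $x$ then strictly increases.
As $x\in\{0,\ldots,T_1\}$, a list has at most $T_1+1$ pairs.
Each charge for job $j$ lies between $1$ and $w_j(T_2+2P)+p_jW$, so $1\le g\le B$ in every list after $\mathcal L_0$.
For $\delta>1$, a list thus has at most $1+\log_\delta B$ pairs.
The early pairs and the late pairs are each generated in increasing order of $x$.
Merging and scanning them therefore takes linear time.
\end{proof}

\begin{theorem}\label{thm:exact}
The rescheduling problem can be solved exactly in $O(n(T_1+1)(T_2+P))$ time.
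\end{theorem}

\begin{proof}
For $D\ge T_2+P$, neither admissibility nor $Z(E,D)$ depends on $D$.
In \eqref{eq:opt} it is therefore enough to consider $D\le\min\{k,T_2+P\}$.
For each such $D$, Lemmas~\ref{lem:shift} and~\ref{lem:dp} show that $\DP(D,1)$ finds a $D$-admissible set minimizing $Z(E,D)$, if there is one, in $O(n(T_1+1))$ time.
Output $\sigma(E,D)$ for the pair with the smallest $\mu D+Z(E,D)$, or report infeasibility if no set is found.
\end{proof}

\section{An FPTAS}
Throughout this section $0<\epsilon\le1$ and $\delta=1+\epsilon/(4n)$.
Note that $\delta^n\le e^{\epsilon/4}\le1+\epsilon/2$ and $\ln\delta\ge\epsilon/(8n)$.

\subsection{An FPTAS for $\mu=0$}

\begin{theorem}\label{thm:fixed}
For an integer $D\ge0$, the procedure $\DP(D,\delta)$ runs in $O(n^2\epsilon^{-1}\log B)$ time.
If $E^*$ is $D$-admissible, it returns a $D$-admissible set $E$ with $Z(E,D)\le(1+\epsilon)Z(E^*,D)$.
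In particular, the single call $\DP(k,\delta)$ is an FPTAS for the rescheduling problem with $\mu=0$.
\end{theorem}

\begin{proof}
The running time is given by Lemma~\ref{lem:dp}(b).
Put $Z^*=Z(E^*,D)$.
By Lemma~\ref{lem:form}(a) and \eqref{eq:smith}, we have $Z_0\le Z^*$.
Lemmas~\ref{lem:shift} and~\ref{lem:dp}(a) now give
\[
Z(E,D)\le\Bigl(1+\frac\epsilon2\Bigr)(Z^*+Z_0)-Z_0
=Z^*+\frac\epsilon2(Z^*+Z_0)\le(1+\epsilon)Z^* .
\]
When $\mu=0$, monotonicity in $D$ shows that the minimum in \eqref{eq:opt} is attained at $D=k$.
\end{proof}

\subsection{An FPTAS for the general case}
The algorithm $\textsc{Approx}(\epsilon)$ starts with $D=k$.
As long as $D\ge0$, it calls $\DP(D,\delta)$, records $(E,D)$ if a set $E$ is returned, and replaces $D$ by $\lceil D/(1+\epsilon)\rceil-1$.
It outputs $\sigma(E,D)$ for the recorded pair with the smallest $\mu D+Z(E,D)$.
If nothing has been recorded, it reports infeasibility.

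\begin{theorem}\label{thm:main}
For every instance of the rescheduling problem and every rational $\epsilon\in(0,1]$, the algorithm $\textsc{Approx}(\epsilon)$ either correctly reports infeasibility or outputs a feasible schedule of objective value at most $(1+\epsilon)\OPT$.
Its running time is $O(n^2\epsilon^{-2}\log(k+2)\log B)$, where $B=W(T_2+3P)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:form}(a), each recorded pair gives a feasible schedule of objective value at most $\mu D+Z(E,D)$.
In particular, nothing is recorded for an infeasible instance.

For a feasible instance, let $(E^*,D^*)$ attain the minimum in \eqref{eq:opt}, and let $D$ be the last value tried with $D\ge D^*$.
Its successor $\lceil D/(1+\epsilon)\rceil-1$ is less than the integer $D^*$, so
\[
D^*\le D\le(1+\epsilon)D^* .
\]
By monotonicity in $D$, the set $E^*$ is $D$-admissible and $Z(E^*,D)\le Z(E^*,D^*)$.
By Theorem~\ref{thm:fixed}, the algorithm records a pair $(E,D)$ with
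\[
\mu D+Z(E,D)\le(1+\epsilon)\mu D^*+(1+\epsilon)Z(E^*,D^*)=(1+\epsilon)\OPT .
\]

Each round replaces the integer $D$ by an integer less than $D/(1+\epsilon)$.
Hence there are $O(\epsilon^{-1}\log(k+2))$ rounds, and each takes $O(n^2\epsilon^{-1}\log B)$ time by Theorem~\ref{thm:fixed}.
\end{proof}

\section{Concluding remarks}
We have derived both an exact algorithm and an FPTAS for the rescheduling problem from one two-case recurrence.
The closed form \eqref{eq:C} accounts for all idle time.
The identity in Lemma~\ref{lem:shift} makes a smaller load always preferable, so that only the cost has to be trimmed.
The optimality of the original schedule is used twice: it allows the swaps in Lemma~\ref{lem:form}, and it makes the added constant $Z_0$ affordable in Theorem~\ref{thm:fixed}.
Our bounds contain logarithms of the input numbers, and we do not claim a strongly polynomial running time.

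\end{document}
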